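# Positive Coresets for Graph Means in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On any graph there are at most $k$ vertices, with positive weights, that give the exact mean of every function spanned by the $k$ smoothest eigenvectors. Known constructions start from these eigenvectors, which take $nk$ numbers to write down. We show that a comparable rule can be found in about the time needed to read the graph. Let $N(\theta)$ count the Laplacian eigenvalues up to $\theta$. For every weighted graph with $n$ vertices and $m$ edges, our algorithm returns positive weights on at most $3N(\Gamma\theta)$ vertices that average all functions of frequency at most $\theta$ to accuracy $\delta$. It runs in time $m\log^{O(1)}(n/\delta)$ with $\Gamma=O(\log^2(n/\delta))$. For polynomially small $\delta$ and any fixed $\epsilon>0$, a constant $\Gamma$ costs time $O(m^{1+\epsilon})$. If the low eigenvectors are delocalized, $\Gamma$ can be any constant above $1$, with $O(N(\Gamma\theta))$ vertices and nearly linear time. These running times do not depend on the number of samples or on a spectral gap.

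## 1 INTRODUCTION

Polling a social network, monitoring a region with sensors and labeling a similarity graph all require the average of a function that is expensive to evaluate. When the function varies slowly along edges, a few well-placed samples should suffice. Their weights should be positive, so that measurement errors are not amplified and a weighted convex loss stays convex.

Linderman and Steinerberger [1] bounded the error of such a rule by how evenly the random walks started at the samples cover the graph. They called this *heat ball packing*, and asked how good packings can be found quickly and with guarantees. Vahidian, Mirzasoleiman and Cloninger [2] proposed a greedy method. It makes one pass over the walk matrix for each sample, and its rate involves an unspecified constant that depends on the graph. Steinerberger and Thomas [3] later identified a rate that can always be achieved: some probability measure on at most $k$ vertices averages the first $k$ eigenvectors exactly, so the walk started from it mixes at the rate of eigenvalue number $k+1$.

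Finding that measure means finding a vertex of a polytope with $k$ dense equality constraints. On a sparse graph with $k=n/1000$, writing down the constraints already takes quadratic time.

We construct rules of this kind without computing any eigenvector. To our knowledge this is the first nearly linear time construction with positive weights, inverse polynomial accuracy and size linear in an eigenvalue count. On a general graph the price is a factor $\Gamma$ in the frequency cutoff, which trades off against running time. For delocalized eigenvectors this factor is arbitrarily close to one.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 gives the algorithm and Section 5 its guarantees. Proofs are in the Appendix.

## 2 RELATED WORK

Recombination algorithms [4, 5] compute positive rules with $k$ nodes from an explicit table of $k$ test functions. Recent randomized constructions [6, 7] sample nodes and then solve a feasibility or least squares problem in a given basis. On graphs, Puy et al. [8] avoid eigenvectors and recover a bandlimited function from $O(k\log k)$ random samples, but the resulting quadrature weights need not be positive. Shen and Cloninger [9] analyze a scalable greedy sampler on clustered graphs, with an error that depends on the cluster structure.

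Our thinning step comes from discrepancy theory. Rothvoss [10] and Eldan and Singh [11] find partial colorings by optimizing a random objective. Jain, Sah and Sawhney [12] and Jambulapati, Reis and Tian [13] do so with first-order methods in nearly linear time. A direct use of such a method costs a power of $1/\delta$, while repeating it on the residual adds new samples at every repetition. Our main addition is a refinement scheme that keeps the weights positive and has only logarithmic dependence on $1/\delta$, with a support that stays linear in the rank.

We also use the Laplacian solver of Spielman and Teng [14]. The bound on $Z^j$ in Lemma 1 is a stability estimate of a kind that is classical for rational functions of semigroup generators [15].

## 3 GENERAL FRAMEWORK

Let $G$ be a connected weighted graph with $n\ge2$ vertices, $m$ edges, adjacency matrix $A$ and degree matrix $D$. As in [1, 2], put $P=I-(D-A)/d_{\max}$. Throughout, $L$ denotes either $I-P$ or $I-P^2$. In both cases $L$ is symmetric and positive semidefinite, and $e^{-tL}$ is doubly stochastic for $t\ge0$.

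Let $E(\theta)$ be the span of the eigenvectors of $L$ with eigenvalue at most $\theta$, and let $N(\theta)=\dim E(\theta)$. For $L=I-P^2$, the space $E(1-\lambda^2)$ is the smoothness class $X_\lambda$ of [1], and it contains the class $P_\lambda$ of [2].

**Definition 3.1.** A *$(\theta,\delta)$-coreset* is a probability vector $w$ on the vertices such that
$$
\Big|\frac1n\sum_v f(v)-\sum_v w_vf(v)\Big|\le\delta\|f\|_2\qquad\text{for all } f\in E(\theta).
$$
Its *size* is $|\operatorname{supp}w|$.

We write $x\circ y$ for the entrywise product and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Inequalities between vectors are entrywise. Time is counted in real arithmetic operations.

### 3.1 PROBLEM DEFINITION

Given $\theta>0$ and $0<\delta\le1/2$, we want a small $(\theta,\delta)$-coreset quickly. Such a coreset controls the packing objective of [1, 2] for all walk lengths at once. Indeed, take $L=I-P^2$ and $\theta\le1$. The vector $w-\frac1n\mathbf 1$ has norm at most $1$, and its projection on $E(\theta)$ has norm at most $\delta$. Therefore
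$$
\Big\|P^\ell w-\tfrac1n\mathbf 1\Big\|_2\le(1-\theta)^{\ell/2}+\delta\qquad\text{for all }\ell\ge1. \tag{1}
$$

## 4 OPTIMIZATION ALGORITHM

Fix $M=\lceil C_0\ln(n/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant, and fix $\Gamma\ge2^{12}$.

### 4.1 A FILTER BOUNDED IN THE MAXIMUM NORM

To correct an error without creating a negative weight, we need a correction that is small at every vertex. Spectral projectors give no useful control of this kind on a general graph, so we use a different filter.

Let $R_b=b(bI+L)^{-1}$ and $Z=I-R_\theta$. Define $c_j\ge0$ by
$$
F(z)=\Big(1+\frac{z}{\Gamma(1-z)}\Big)^M=\sum_{j\ge0}c_jz^j,
$$
and set
$$
H=R_{\Gamma\theta}^{\,M},\qquad \Phi=\sum_{j=0}^Mc_jZ^j,\qquad \Psi=\Phi H .
$$
The columns of $H$ play the role of heat balls, and $\Phi$ undoes the smoothing on $E(\theta)$.

**Lemma 1.** *The matrices $H,\Phi,\Psi$ are symmetric. With $k=N(\Gamma\theta)$:*

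* *(F1) $\Psi\mathbf 1=\mathbf 1$, and $\|(I-\Psi)f\|_2\le0.6^M\|f\|_2$ for $f\in E(\theta)$.*
* *(F2) $H$ is within $2^{-M}$, in spectral norm, of a matrix of rank at most $k$.*
* *(F3) $H$ is doubly stochastic, and $\|\Phi\|_\infty\le B:=(1+\sqrt M)\,e^{2M/\sqrt\Gamma}$.*

The remaining parameters are
$$
\begin{gathered}
R=\lceil20\ln(12M)\rceil,\qquad W=2^{R+1},\qquad \Lambda=(300M^3BW)^5,\\
\tau=\frac1{4M\Lambda},\qquad \sigma=\frac{\tau}{32MB},\qquad \zeta=\frac\sigma W .
\end{gathered} \tag{2}
$$

### 4.2 THINNING

Thinning acts on a vector $x\ge0$ with support $T$, where $s=|T|\ge1$. It may use a *helper* vector $a\ge0$. The helper records vertices that have already been selected and whose weights can absorb signed changes. These changes are accumulated in a vector $e$.

A *trial* draws $g$ uniformly from $[-1,1]^T$ and approximately solves
$$
\begin{aligned}
&\underset{\Delta,\,h}{\text{minimize}}&& \frac1\kappa\ln\Big(\frac1n\sum_v\cosh(\kappa r_v)\Big)-\frac\sigma s\langle g,\Delta\rangle,\qquad r=H(x\circ\Delta+h),\\
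&\text{subject to}&& \Delta\in[-1,1]^T,\quad |h|\le\Lambda a,
\end{aligned} \tag{3}
$$
where $\kappa=\ln(2n)/\sigma$. We use the Frank–Wolfe iteration specified in Lemma 8. The first term keeps the smoothed measure nearly fixed, and the second pushes $\Delta$ toward the boundary of the cube.

The trial *succeeds* if $|\Delta_v|\ge1-\zeta$ for at least $s/10$ coordinates. After replacing $(\Delta,h)$ by its negative if necessary, at least $s/20$ coordinates satisfy $\Delta_v\le-1+\zeta$. We replace $x$ by $x\circ(\mathbf 1+\Delta)$, set those coordinates to zero, and add $h$ to $e$.

A *round* runs up to $M$ independent trials and applies the first successful one. If all of them fail, $x$ is declared *stuck*. A successful round multiplies the support size by at most $19/20$ and at most doubles each weight.

### 4.3 REFINEMENT

Each stage moves most of a dense measure onto a sparse set. It leaves a dense remainder, smaller by a factor $\tau$, which absorbs the error of that stage.

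**Algorithm 1.**

1. Set $d_1=\mathbf 1$ and $a_1=0$.
2. For $j=1,\dots,M$:
   * (a) Set $t_j=d_j-\tau\mathbf 1$, $x=t_j$ and $e=0$.
   * (b) Run rounds with helper $0$ until $x$ is stuck.
   * (c) Run at most $R$ rounds with helper $a_j$, stopping early if $x$ is stuck or zero. Call the result $(x_j,e_j)$.
   * (d) Set $a_{j+1}=a_j+x_j$ and $d_{j+1}=\mathbf 1+\tau^{-1}\Psi(t_j-x_j-e_j)$.
3. Return $\widetilde w=\sum_{j=1}^M\tau^{j-1}(x_j+e_j)$, normalized to have sum one.

The algorithm does not need to know $k$. A vertex selected at the end of a stage is never discarded.

## 5 THEORETICAL ASPECTS

**Theorem 2.** *Let $G$ be any connected weighted graph, and let $\theta>0$, $0<\delta\le1/2$ and $\Gamma\ge2^{12}$. With probability at least $1-\delta$, Algorithm 1 returns a $(\theta,\delta)$-coreset of size at most $3N(\Gamma\theta)$ in time*
$$
m\,\log^{O(1)}(n/\delta)\,(n/\delta)^{O(1/\sqrt\Gamma)} .
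$$
*All implied constants are absolute.*

Taking $\Gamma=2^{12}\ln^2(n/\delta)$ gives nearly linear time. For $\delta=n^{-O(1)}$ and fixed $\epsilon>0$, a suitable $\Gamma=O(\epsilon^{-2})$ gives time $O(m^{1+\epsilon})$.

The size bound cannot be improved by more than the factor $3$. Join $k$ equal cliques by sufficiently light edges, and choose $\theta$ with $N(\theta)=N(\Gamma\theta)=k$. For $\delta<1/(2n)$, every coreset must meet every clique.

Three observations drive the proof. First, since $H$ is nonnegative, the operator norm of $\Delta\mapsto H(x\circ\Delta)$ on $\ell_\infty$ equals $\|Hx\|_\infty$. The algorithm keeps this quantity small, so (3) stays easy however uneven the weights become.

Second, a stage needs only modest accuracy. Lemma 1 turns its error into a small pointwise change of the remainder, and $M$ stages give accuracy $\delta$.

Third, the stages share a single budget of $O(k)$ vertices. If thinning gets stuck on $s$ vertices, then exponentially many smooth functions are distinguishable on those vertices while nearly vanishing on all earlier ones. Adding one such function from each stage gives a large separated set in a space of dimension essentially $k$. A volume bound then limits the total number of vertices.

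For a prescribed number of samples, we obtain the following answer to the question of [1].

**Corollary 3.** *Order the eigenvalues of $P$ as $1=|\lambda_1|\ge|\lambda_2|\ge\cdots$. Given $k<n$ with $\gamma:=1-\lambda_{k+1}^2>0$, one can find, with probability at least $1-\delta$, a probability vector $w$ on at most $3k$ vertices such that*
$$
\Big\|P^\ell w-\tfrac1n\mathbf 1\Big\|_2\le\exp\Big(-\frac{\gamma\ell}{4\Gamma}\Big)+\delta\qquad\text{for all }\ell\ge1 .
$$
*This takes $O(\log(\Gamma/\gamma))$ runs of Algorithm 1 and requires no knowledge of $\gamma$.*

The loss in frequency can be made arbitrarily small when the low eigenspace is spread over the graph.

**Theorem 4.** *Let $0<\eta\le1$, and let $\Pi$ be the orthogonal projector onto $E((1+\eta)\theta)$. Suppose we are given $k$ and $\mu\ge1$ such that $\operatorname{rank}\Pi\le k$ and $\Pi_{vv}\le\mu k/n$ for all $v$. With probability at least $1-\delta$, a $(\theta,\delta)$-coreset of size $O(k)$ can be found in time*
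$$
m\,\big(\mu\,\eta^{-1}\log(n/\delta)\big)^{O(1)} .
$$
*The constant in the size bound is absolute.*

On a vertex-transitive graph one can take $\mu=1$.

## 6 DISCUSSION AND CONCLUSIONS

A positive quadrature rule for a high-dimensional eigenspace can be much cheaper to compute than the eigenspace itself. Polylogarithmically many Laplacian solves suffice, whatever the number of samples.

We do not know whether every graph admits a nearly linear time construction with $\Gamma$ close to one, or even with $\Gamma$ constant. We also do not treat the nonuniform sampling costs of [2]. Finally, the powers of the logarithm in our proofs are large, and we make no claim about practical speed with the constants in (2).

## References

[1] G. C. Linderman and S. Steinerberger. Numerical integration on graphs: where to sample and how to weigh. *Math. Comp.*, 2020.

[2] S. Vahidian, B. Mirzasoleiman and A. Cloninger. Coresets for estimating means and mean square error with limited greedy samples. *UAI*, 2020.

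[3] S. Steinerberger and R. R. Thomas. Random walks, equidistribution and graphical designs. arXiv preprint, 2022.

[4] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

[5] A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

[6] S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

[7] F. Bělík, A. Narayan and J. Turnage. Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares. arXiv:2609.09506.

[8] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst. Random sampling of bandlimited signals on graphs. *Appl. Comput. Harmon. Anal.*, 2018.

[9] Z. Shen and A. Cloninger. Scalable graph coreset selection via greedy sampling. arXiv:2607.27602.

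[10] T. Rothvoss. Constructive discrepancy minimization for convex sets. *FOCS*, 2014.

[11] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms*, 2018.

[12] V. Jain, A. Sah and M. Sawhney. Spencer's theorem in nearly input-sparsity time. *SODA*, 2023.

[13] A. Jambulapati, V. Reis and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

[14] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[15] P. Brenner and V. Thomée. On rational approximations of semigroups. *SIAM J. Numer. Anal.*, 1979.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Proof of Lemma 1

The matrix $R_b=\int_0^\infty e^{-t}e^{-tL/b}\,dt$ is doubly stochastic, and hence so is $H$. On an eigenvector of $L$ with eigenvalue $\omega$, the matrix $H$ acts as $(1+\omega/(\Gamma\theta))^{-M}$. This is below $2^{-M}$ for $\omega>\Gamma\theta$, which proves (F2).

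On the same eigenvector, $Z$ acts as $z=\omega/(\theta+\omega)$ and $H$ acts as $1/F(z)\le1$. Thus $I-\Psi$ acts as $F(z)^{-1}\sum_{j>M}c_jz^j$, which vanishes at $\omega=0$. Put $\rho=(1+\Gamma^{-1/2})^{-1}$, so that $F(\rho)=\rho^{-M}$. For $\omega\le\theta$ we have $z\le1/2$, and
$$
\sum_{j>M}c_jz^j\le(2\rho)^{-M}F(\rho)=(2\rho^2)^{-M}\le0.6^M .
$$
This proves (F1).

The Laguerre polynomials $\mathcal L_i$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$ and satisfy
$$
\int_0^\infty e^{-(1+u)t}\mathcal L_i(t)\,dt=\frac{u^i}{(1+u)^{i+1}}\qquad(u\ge0).
$$
Consequently,
$$
I-Z^j=\sum_{i<j}R_\theta Z^i=\int_0^\infty e^{-t}\Big(\sum_{i<j}\mathcal L_i(t)\Big)e^{-tL/\theta}\,dt .
$$
Since $\|e^{-tL/\theta}\|_\infty=1$, Cauchy–Schwarz gives $\|Z^j\|_\infty\le1+\sqrt j$. Finally,
$$
\sum_{j\le M}c_j\le\rho^{-M}F(\rho)\le e^{2M/\sqrt\Gamma},
$$
which proves (F3). ∎

## B Auxiliary Lemmas

Lemmas 5–7 do not use (F3) or the particular values in (2). They will serve for both theorems.

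**Lemma 5 (refinement).** *Assume (F1) and $\tau\le1/4$. Suppose that whenever $d_j\in[\frac12,\frac32]^n$, stage $j$ returns*
$$
x_j\ge0,\qquad |e_j|\le\frac{a_j}{4\tau},\qquad \|\Psi(t_j-x_j-e_j)\|_\infty\le\frac\tau4 . \tag{4}
$$
*Then every $d_j$ lies in $[\frac12,\frac32]^n$, and the output is a $(\theta,\,6\cdot0.6^M)$-coreset supported on $\bigcup_j\operatorname{supp}x_j$.*

*Proof.* The claim on $d_j$ follows by induction from step (d). Since $a_j=\sum_{i<j}x_i$,
$$
\sum_j\tau^{j-1}|e_j|\le\frac1{4(1-\tau)}\sum_i\tau^{i-1}x_i .
$$
So $\widetilde w$ is nonnegative and has the stated support.

Put $\xi_j=t_j-x_j-e_j$. By construction,
$$
d_j=x_j+e_j+(I-\Psi)\xi_j+\tau d_{j+1}.
$$
Multiplying by $\tau^{j-1}$ and summing gives
$$
\mathbf 1=\widetilde w+(I-\Psi)\xi+\tau^Md_{M+1},\qquad \xi=\sum_j\tau^{j-1}t_j-\widetilde w . \tag{5}
$$
Taking the inner product with $\mathbf 1$ yields $n(1-\frac32\tau^M)\le\|\widetilde w\|_1\le n$. Hence $\|\xi\|_2\le\|\xi\|_1\le3n$. For $f\in E(\theta)$, (5) and (F1) now give
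$$
\tfrac1n|\langle f,\mathbf 1-\widetilde w\rangle|\le\big(3\cdot0.6^M+\tfrac32\tau^M\big)\|f\|_2 .
$$
Normalization moves $\widetilde w/n$ by at most $\frac32\tau^M$ in $\ell_1$. ∎

To count vertices, fix a compact set $\mathcal B\subseteq\{y:\|y\|_1\le1\}$ containing $0$. For $x\ge0$ define the seminorm
$$
\|y\|_x=\sum_vx_v\,|(Hy)_v| .
$$
Call $x$ *bounded* if $\|x\|_1\le Wn$ and $\|y\|_x\le W$ for all $y\in\mathcal B$. Put
$$
\alpha=2\sigma/\Lambda,\qquad \beta=4M\alpha .
$$
Let $\operatorname{pack}(x\mid a)$ be the largest size of a subset of $\{y\in\mathcal B:\|y\|_a\le\alpha\}$ whose points are pairwise more than $\beta$ apart in $\|\cdot\|_x$. It is at least $1$.

For the outcome of a trial, let $T'=\{v\in T:|\Delta_v|<1-\zeta\}$. A *certificate* for this outcome is a vector $y\in\mathcal B$ with
$$
\|y\|_a\le\alpha,\qquad \sum_{v\in T'}\Big|x_v(Hy)_v-\frac{\sigma g_v}s\Big|\le\beta . \tag{6}
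$$

**Lemma 6 (success of a trial).** *Fix $x$ and $a$. If $\Lambda^{0.1}\ge200M$ and $\operatorname{pack}(x\mid a)\le\Lambda^{0.8s}$, then with probability at least $1/2$ over $g$, every outcome that has a certificate is successful.*

*Proof.* Fix a set $\mathcal N$ attaining $\operatorname{pack}(x\mid a)$. It does not depend on $g$. By maximality, every certificate is within $\beta$, in $\|\cdot\|_x$, of some $y_0\in\mathcal N$.

An unsuccessful outcome has $p:=|T'|>0.9s$. By (6), the restriction of $g$ to $T'$ then lies in the $\ell_1$ ball of radius $2\beta s/\sigma=16Ms/\Lambda$ around the restriction of $(s/\sigma)\,x\circ Hy_0$.

An $\ell_1$ ball of radius $u$ in $\mathbb R^p$ has volume $(2u)^p/p!$. For fixed $y_0$ and $T'$, this event therefore has probability at most
$$
\frac{(16Ms/\Lambda)^p}{p!}\le\Big(\frac{50M}\Lambda\Big)^p\le(50M)^s\Lambda^{-0.9s}.
$$
There are at most $2^s\Lambda^{0.8s}$ pairs $(T',y_0)$. The total probability is at most $(100M\Lambda^{-0.1})^s\le1/2$. ∎

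**Lemma 7 (shared budget).** *Assume (F2), $W\ge1$ and*
$$
8M^2Wn\,2^{-M}\le\beta\le1. \tag{7}
$$
*If $x_1,\dots,x_M$ are bounded and $a_j=\sum_{i<j}x_i$, then*
$$
\prod_{j=1}^M\operatorname{pack}(x_j\mid a_j)\le\big(1+16M^2W/\beta\big)^k .
$$

*Proof.* Choose an extremal set for each $j$, and consider all sums $Y=y_1+\dots+y_M$ with $y_j$ in the $j$th set. Put $X=\sum_jx_j$. Boundedness gives $\|Y\|_X\le M^2W$.

Take two different tuples, and let $j$ be the first index where they differ. For $i>j$ we have $x_j\le a_i$, so $\|y_i\|_{x_j}$ and $\|y_i'\|_{x_j}$ are at most $\alpha$. Hence
$$
\|Y-Y'\|_X\ge\|Y-Y'\|_{x_j}>\beta-2M\alpha=\beta/2 .
$$

Now replace $H$ by its rank $k$ approximation in the definition of $\|\cdot\|_X$. On vectors of $\ell_1$ norm at most $2M$, this changes the seminorm by at most $\|X\|_1\cdot2M\cdot2^{-M}\le\beta/4$. Modulo its kernel, the new seminorm is a norm in dimension at most $k$. In this norm the sums have length at most $2M^2W$ and are more than $\beta/4$ apart. Comparing the volumes of disjoint balls of radius $\beta/8$ with that of a ball of radius $2M^2W+\beta/8$ proves the claim. ∎

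**Lemma 8 (solving a trial).** *Assume (F3) and (2), and let $\mathcal B$ be the $\ell_1$ unit ball. Suppose $\|Hx\|_\infty\le W$ and $\|Ha\|_\infty\le MW$. Then $\Lambda^{O(1)}$ products with $H$ suffice to find a feasible point of (3) that has a certificate and satisfies $\|r\|_\infty\le2\sigma$.*

*Proof.* Let $Q$ be the objective and let $S(r)$ be its first term. Then $S(r)\ge\max\{0,\|r\|_\infty-\sigma\}$. Its gradient $y$ has entries
$$
y_v=\frac{\sinh(\kappa r_v)}{\sum_u\cosh(\kappa r_u)},
$$
so $\|y\|_1\le1$ and $\langle y,r\rangle\ge0$. The second derivative of $S$ in a direction $r'$ is at most $\kappa\|r'\|_\infty^2$.

Because $H$ is nonnegative, the values of $r$ at two feasible points differ by at most $4\Lambda MW$ in maximum norm. So along a feasible segment parametrized by $[0,1]$, the second derivative of $Q$ is at most $C=\kappa(4\Lambda MW)^2$.

At a feasible point $z=(\Delta,h)$, the Frank–Wolfe gap is $\max_{z'}\langle\nabla Q(z),z-z'\rangle$, taken over feasible $z'$. A maximizer is read off from the signs of the gradient. Put $\varepsilon=\zeta\beta$. Start at $z=0$, and while the gap exceeds $\varepsilon/2$, move a fraction $\varepsilon/(4C)$ of the way toward the maximizer.

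Even if these inner products are known only to within $\varepsilon/8$, each step lowers $Q$ by at least $\varepsilon^2/(16C)$, and the final gap is at most $\varepsilon$. Since $Q(0)=0$ and $Q\ge-\sigma$, there are at most $16\sigma C/\varepsilon^2=\Lambda^{O(1)}$ steps. At the end $Q\le0$, which gives $\|r\|_\infty\le2\sigma$.

Put $f=Hy$ and $p_v=x_vf_v-\sigma g_v/s$. The final gap equals
$$
\sum_{v\in T}\big(p_v\Delta_v+|p_v|\big)+\sum_v\big(f_vh_v+\Lambda a_v|f_v|\big).
$$
Every summand is nonnegative, and a summand of the first sum with $v\in T'$ is at least $\zeta|p_v|$. Hence $\sum_{T'}|p_v|\le\beta$. The same expression equals
$$
\langle y,r\rangle-\frac\sigma s\langle g,\Delta\rangle+\|p\|_1+\Lambda\|y\|_a ,
$$
so $\Lambda\|y\|_a\le\varepsilon+\sigma\le2\sigma$. Thus $y$ satisfies (6). ∎

## C Proofs of Theorem 2 and Corollary 3

Let $k=N(\Gamma\theta)$, and let $\mathcal B$ be the $\ell_1$ unit ball. Every $x\ge0$ with $\|Hx\|_\infty\le W$ is bounded, because $\|x\|_1=\langle\mathbf 1,Hx\rangle$ and $\|y\|_x\le\langle Hx,|y|\rangle$.

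**Accuracy.** We argue by induction over stages and rounds. A stage has at most $20\ln n+1+R\le2M$ successful rounds. By Lemma 8, each changes $H(x+e)$ by at most $2\sigma+\zeta W=3\sigma$ in maximum norm.

In step (b) we have $e=0$, so $\|Hx\|_\infty\le\frac32+6M\sigma\le2$. Step (c) multiplies weights by at most $2^R$, so $\|Hx\|_\infty\le W$ throughout. The hypotheses of Lemma 8 therefore persist. At the end of the stage,
$$
\|\Psi(t_j-x_j-e_j)\|_\infty\le6M\sigma B\le\frac\tau4,\qquad |e_j|\le R\Lambda a_j\le\frac{a_j}{4\tau} .
$$
Lemma 5 applies, and $6\cdot0.6^M\le\delta/2$.

**Size.** By (2), $\beta=1/(16MB\Lambda^2)$. It follows that
$$
1+16M^2W/\beta\le\Lambda^{2.2},\qquad \Lambda^{0.1}\ge200M .
$$
Since $W=M^{O(1)}$ and $\sqrt\Gamma\ge64$, we also have
$$
8M^2W/\beta\le M^{O(1)}B^{11}\le M^{O(1)}2^{M/2}.
$$
So (7) holds when $C_0$ is large.

There are $O(M^2)$ rounds. By Lemma 6, with probability $1-O(M^22^{-M})$, every vector declared stuck satisfies $\operatorname{pack}(x\mid a)>\Lambda^{0.8s}$. Assume this event.

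Apply Lemma 7 to the sequence $x,0,\dots,0$, where $x$ is the vector at the end of any execution of step (b). This gives $0.8s\le2.2k$, so $s\le2.75k$. A stage whose step (c) does not get stuck therefore selects at most
$$
2.75k\,(19/20)^R\le\frac{2.75k}{12M}
$$
vertices. All such stages together select fewer than $k/4$.

Now apply Lemma 7 to $x_1,\dots,x_M$. The support sizes $s_j$ of the stages that get stuck in step (c) satisfy $0.8\sum s_j\le2.2k$. The total size is at most $2.75k+k/4=3k$.

**Time and inexact solves.** We use the following form of the result of [14]. Let $K$ be positive definite, symmetric and diagonally dominant, with $O(m)$ nonzero entries. One can approximate $K^{-1}u$ with relative error $\nu$ in the $K$-norm, and with failure probability $\nu$, in time $m\log^{O(1)}(n/\nu)$. If $K\succeq bI$, this gives $bK^{-1}u$ with Euclidean error at most $\nu\|u\|_2$.

This applies directly to $R_b$ when $L=I-P$. When $L=I-P^2$, put $c=\sqrt{1+b}$ and use
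$$
R_b=\frac{c+1}{2c}\,(c-1)\big[(cI-P)^{-1}+(cI+P)^{-1}\big].
$$

A product with $H$ or $\Phi$ takes $M$ resolvent applications. All vector norms, coefficients and inverse tolerances are at most $2^{O(M)}$. Taking $\nu=2^{-C'M}$ with $C'$ large therefore provides the accuracy required in Lemma 8. It also keeps $d_j\in[\frac12,\frac32]^n$, by the slack in (4), and adds a term of $\ell_1$ norm at most $2^{-M}$ to (5). The final error is at most $\delta$.

The total time is $m\Lambda^{O(1)}$, where $\Lambda=M^{O(1)}e^{10M/\sqrt\Gamma}$. The total failure probability is at most $\delta$. This proves Theorem 2. ∎

*Proof of Corollary 3.* Take $L=I-P^2$. For $i=1,2,\dots$, run Algorithm 1 with $\theta=2^{-i}$ and accuracy $\delta/(2i^2)$, and accept the first output of size at most $3k$. With probability at least $1-\delta$, all runs satisfy Theorem 2. As soon as $\Gamma\theta<\gamma$, we have $N(\Gamma\theta)\le k$ and the output is accepted. The accepted cutoff is therefore at least $\gamma/(2\Gamma)$, and (1) gives the claim. ∎

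## D Proof of Theorem 4

We keep the refinement scheme and change the filter, step (b) and the objective of a trial. We may assume $\mu k\le n$.

**Filter.** The eigenvalues of $R_\theta$ are at least $1/2$ on $E(\theta)$, and at most $1/(2+\eta)$ on the orthogonal complement of $E((1+\eta)\theta)$. Let $u_0$ be the midpoint of these two numbers and let $J=\lceil72M/\eta^2\rceil$. Define the polynomial
$$
\pi(u)=\Pr[\operatorname{Bin}(J,u)\ge Ju_0],
$$
and set $H=\pi(R_\theta)$ and $\Psi=H^2$. Hoeffding's inequality gives (F1) and (F2). Moreover $0\preceq H\preceq I$, and every column $H_v$ satisfies
$$
\|H_v\|_2^2\le\Pi_{vv}+4^{-M}\le2\mu k/n . \tag{8}
$$

Replace (2) by
$$
\begin{gathered}
\Lambda=\mu(200M)^{10},\qquad \tau=\Lambda^{-2},\qquad \sigma=\Lambda^{-5},\qquad \zeta=2^{-M},\\
R=\lceil20\ln(2M\Lambda^5)\rceil,\qquad W=3\cdot2^R .
\end{gathered}
$$
Then $R\le\Lambda/4$ and $W=\Lambda^{O(1)}$, and (7) holds for large $C_0$. Take $\mathcal B=\{y:\|y\|_2\le n^{-1/2}\}$.

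**Step (b).** Put each vertex in a set $U$ independently with probability $q=\min\{1,\Lambda^5k/n\}$. Set $x=t_j/q$ on $U$ and $x=0$ elsewhere. With probability at least $1-2^{-M}$,
$$
|U|\le2qn,\qquad \|\Psi(t_j-x)\|_\infty\le\frac\tau8,\qquad \frac1q\sum_{v\in U}H_vH_v^{\mathsf T}\preceq2I . \tag{9}
$$
For $q=1$ this is immediate. Otherwise put $\rho=\mu k/(nq)\le\tau^2/M^{10}$. The first bound is Chernoff's. The second is Bernstein's, since by (8) each coordinate is a sum of independent centered terms bounded by $3\rho$, with total variance at most $5\rho$.

For the third bound, the matrix Chernoff inequality [16] states that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $2\rho$ and with total mean at most $I$, has norm above $2$ with probability at most $n(e/4)^{1/(2\rho)}$.

**Step (c).** Run rounds with helper $a_j$ until $x$ is stuck or $s\le k/M$. This takes at most $R$ successful rounds, so $x\le W/(2q)$ on $U$ throughout. By (9) and Cauchy–Schwarz, $x$ is bounded and $\|H\operatorname{diag}(x)\|_2^2\le W^2/q$. Also $|\operatorname{supp}a_j|\le2Mqn$.

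**Trials.** Write $h=\Lambda\,a\circ b$ with $b\in[-1,1]^{\operatorname{supp}a}$. Over this cube and $\Delta\in[-1,1]^T$, minimize
$$
Q=\frac{\|r\|_2^2}{4\sigma n}+\frac{\beta\|\Delta\|_2^2}{2s}+\frac{\sigma\|b\|_2^2}{4Mqn}-\frac\sigma s\langle g,\Delta\rangle,\qquad r=H(x\circ\Delta+h).
$$
Since $k/M<s\le2qn\le2\Lambda^5k$, all eigenvalues of the Hessian are within a factor $\Lambda^{O(1)}$ of $1/(qn)$. Projected gradient descent therefore finds the minimizer to accuracy $\zeta$ in $\Lambda^{O(1)}$ steps.

At the exact minimizer, put $y=r/(2\sigma n)$. We check that it is a certificate.

* From $Q\le0$ we get $\|r\|_2^2\le4\sigma^2n$, so $y\in\mathcal B$.
* For $v\in T'$ the exact minimizer has $|\Delta_v|<1$. Hence $x_v(Hy)_v-\sigma g_v/s=-\beta\Delta_v/s$, which gives the second inequality in (6).
* The first-order optimality condition, tested at the feasible point $(0,-\operatorname{sign}Hy)$, gives $\Lambda\|y\|_a\le\sigma+\frac\sigma s\langle g,\Delta\rangle\le2\sigma$.

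It remains to bound the error in maximum norm. The minimizer is unique and the feasible set is symmetric, so $r$ is an odd function of $g$. Adding the optimality conditions for two vectors $g$ and $g'$ gives
$$
\frac{\|r-r'\|_2^2}{2\sigma n}+\frac\beta s\|\Delta-\Delta'\|_2^2\le\frac\sigma s\|g-g'\|_2\|\Delta-\Delta'\|_2 ,
$$
and therefore
$$
\|r-r'\|_2^2\le\frac{\sigma^3n}{2\beta s}\|g-g'\|_2^2 .
$$
By (8), each $(Hr)_v$ is a mean-zero function of $g$ with Lipschitz constant at most $\sigma\sqrt{\mu\Lambda}$.

The uniform measure on $[-1,1]^T$ is a $1$-Lipschitz image of the standard Gaussian measure. Gaussian concentration thus gives $\|Hr\|_\infty\le\sigma\Lambda$, except with probability $2ne^{-\Lambda/(2\mu)}\le2^{-M}$. Assume this holds in every trial. Including the errors of size $\zeta$ from optimization and rounding, a round changes $\Psi(x+e)$ by at most $2\sigma\Lambda$. Hence
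$$
\|\Psi(t_j-x_j-e_j)\|_\infty\le\frac\tau8+2R\sigma\Lambda\le\frac\tau4,\qquad |e_j|\le R\Lambda a_j\le\frac{a_j}{4\tau},
$$
and Lemma 5 applies.

**Size and time.** Stages that do not get stuck select at most $k$ vertices in total. By Lemmas 6 and 7, the remaining stages satisfy
$$
\Lambda^{0.8\sum s_j}\le(1+16M^2W/\beta)^k=\Lambda^{O(k)},
$$
so they select $O(k)$ vertices. There are $M^{O(1)}$ exceptional events, each of probability at most $2^{-M}$.

The monomial coefficients of $\pi$ are at most $3^J$ in absolute value. Thus $J$ solves of accuracy $2^{-C'J}$, with $C'$ large, implement a product with $H$ as in Appendix C. The total time is $m(\Lambda/\eta)^{O(1)}$, and the total failure probability is at most $\delta$. ∎
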